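# Optimal Sketch Sizes for Fast SPSD Matrix Approximation and CUR Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a symmetric $n\times n$ matrix $K$ and an $n\times c$ matrix $C$, the fast model of Wang, Zhang, and Zhang (2016) computes the matrix $U$ in $K\approx CUC^T$ from one $s\times s$ principal submatrix of $K$. They proved that $s=O(c\sqrt{n/\epsilon})$ gives $1+\epsilon$ relative error, and left the dependence on $c$ and $\epsilon$ open. We determine the optimal sketch size, including its leading constant. With a new sampling rule, the same model needs only $s=O(\sqrt{nc/\epsilon})$, and $s=(1+o(1))\sqrt{nc/\epsilon}$ is sufficient and necessary as $\epsilon n/c\to\infty$. The lower bound covers every order-preserving rule that is exact on the span of $C$. Outside this class, we give an unbiased estimator of the optimal $U$ that reads $O(c^2/\epsilon)$ entries among only $O(c/\epsilon)$ data points. Both counts are optimal among all adaptive algorithms, even when $K$ is symmetric positive semi-definite (SPSD) and $C$ consists of columns of $K$. The estimator also applies to the CUR decomposition.

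## 1 Introduction

Kernel methods often replace an $n\times n$ kernel matrix $K$ by a factorization $CUC^T$, where $C\in\mathbb R^{n\times c}$ is a sketch of $K$. Eigenvalue problems and regularized linear systems then cost $O(nc^2)$ time. For fixed $C$, the best choice in the Frobenius norm is $U^\star=C^\dagger K(C^\dagger)^T$, known as the prototype model, but it depends on all $n^2$ entries. The Nyström method reads nothing beyond $C$ and can be far less accurate.

Wang, Zhang, and Zhang (2016), abbreviated WZZ below, proposed the *fast model*
$$U^{\rm fast}=(S^TC)^\dagger(S^TKS)(C^TS)^\dagger,\qquad S\in\mathbb R^{n\times s}.\tag{1}$$
It is SPSD whenever $K$ is, and it reads a single principal submatrix when $S$ is a column selection matrix. Call $U$ *$\epsilon$-accurate* if
$$\|K-CUC^T\|_F^2\le(1+\epsilon)\min_{X}\|K-CXC^T\|_F^2 .$$
The main theorem of WZZ (their Theorem 3) makes (1) $\epsilon$-accurate with probability $0.8$ using $s=O(c\sqrt{n/\epsilon})$ leverage score samples. Dense random projections need only $s=\tilde O(\sqrt{nc/\epsilon})$, but they read all of $K$. This leaves the following question.

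**Question 1.** Suppose $C$ is given.

- Q1. What is the smallest principal submatrix for which (1) is $\epsilon$-accurate?
- Q2. If any formula is allowed, how many entries of $K$, and how many data points, are needed?

### 1.1 Main Results

The answer to Q1 is $s=\Theta(\min\{n,\sqrt{nc/\epsilon}\})$, and the leading constant tends to $1$ as $\epsilon n/c\to\infty$. This saves a factor $c$ in entries over WZZ, with no logarithmic factor and no assumption relating $\epsilon$ to $n$. A new sampling rule is necessary, because we show that their bound is tight for leverage score sampling.

The answer to Q2 is $\Theta(\min\{n^2,c^2/\epsilon\})$ entries and $\Theta(\min\{n,c/\epsilon\})$ data points. One algorithm attains both.

**Table 1.** Worst-case bounds for computing an $\epsilon$-accurate $U$ given $C$, with constants omitted.

| Method | Data points | Entries |
|---|---|---|
| Fast model, leverage scores (WZZ) | $c\sqrt{n/\epsilon}$ | $nc^2/\epsilon$ |
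| Fast model, random projection (WZZ) | $n$ | $n^2$ |
| **Fast model, Theorem 1** (optimal for this model) | $\sqrt{nc/\epsilon}$ | $nc/\epsilon$ |
| Two sketches (Ye et al., 2016, 2019) | $c/\epsilon+c\log c$ | $c^2/\epsilon^2+c^2\log^2c$ |
| Entrywise regression (Chen and Price, 2019) | $c^2/\epsilon$ | $c^2/\epsilon$ |
| **Theorem 6** (optimal for all algorithms) | $c/\epsilon$ | $c^2/\epsilon$ |

### 1.2 Paper Organization

Sections 2 and 3 cover notation and earlier work. Section 4 answers Q1. Section 5 treats the CUR decomposition and answers Q2. The appendices contain the proofs.

## 2 Notation

Throughout, $\epsilon\in(0,1]$ and $\succeq$ is the Loewner order. We assume that $C$ has rank $c$; otherwise, discard its redundant columns. Let $Q\in\mathbb R^{n\times c}$ be an orthonormal basis of its column space, with rows $q_i^T$. The leverage scores are $\ell_i=\|q_i\|_2^2$, and they sum to $c$. Put
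$$\Lambda=\sum_{i=1}^n\sqrt{\ell_i}\ \le\ \sqrt{nc}.$$

Let $Z^\star=Q^TKQ$ and $\Delta=K-QZ^\star Q^T$. Since $Q^T\Delta Q=0$, every $Z$ satisfies
$$\|K-QZQ^T\|_F^2=\|\Delta\|_F^2+\|Z-Z^\star\|_F^2.\tag{2}$$
Thus, if $CUC^T=QZQ^T$, then $U$ is $\epsilon$-accurate exactly when $\|Z-Z^\star\|_F^2\le\epsilon\|\Delta\|_F^2$.

A column selection matrix has one nonzero entry, of any value, in each column. An algorithm *uses data point $i$* if it reads an entry in row $i$ or column $i$ of $K$. Access to $C$ is not counted.

## 3 Related Work

### 3.1 Matrix Sketching

Our sampler combines known ingredients. Probabilities proportional to $\sqrt{\ell_i}$ were studied by Ma et al. (2020) for a different purpose, the asymptotic variance of subsampled least squares.

We remove the $c\log c$ term with the barrier method of Batson, Spielman, and Srivastava (2012). It was randomized by Lee and Sun (2018) and applied to regression by Chen and Price (2019). Closest to our version is that of Dolbeault and Chkifa (2023), who mix a lower barrier with leverage scores and restart on failure. Our potential is the dual form of the $\ell_{1/2}$ regularizer of Allen-Zhu, Liao, and Orecchia (2015).

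In these regression problems the sketch acts on one side. In (1), the same dependent sample acts on both sides, which calls for a different error analysis.

### 3.2 SPSD Matrix Approximation Models

#### 3.2.1 Most Relevant Work

WZZ proved a lower bound $s=\Omega(\sqrt{nk/\epsilon})$ for error relative to the best rank-$k$ approximation $K_k$. They noted that it settles the dependence on $n$, but not that on $c$ and $\epsilon$.

Ye, Ye, and Zhang (2016) replaced the two copies of $S$ in (1) by independent sketches of size $O(c/\epsilon+c\log c)$. Ye, Wang, Zhang, and Zhang (2019) reduced $c/\epsilon$ to $c/\sqrt\epsilon$ on favorable inputs, with the same worst case, and restored semi-definiteness by a projection. These results do not apply to (1).

One can also treat $\mathrm{vec}(K)\approx(C\otimes C)\mathrm{vec}(U)$ as a regression with $c^2$ unknowns. The algorithm of Chen and Price (2019) then reads $O(c^2/\epsilon)$ entries. It may use as many data points as entries, and it works with $c^2\times c^2$ matrices. Their lower bound for regression uses Gaussian noise. So does our Theorem 7, where the noise must also fit inside an SPSD matrix with prescribed columns.

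#### 3.2.2 Less Relevant Work

Musco and Woodruff (2017) and Bakshi, Chepurko, and Woodruff (2020) approximate an SPSD matrix using submatrices of side roughly $\sqrt{nk}$. The latter read $\tilde O(nk/\epsilon)$ entries. These algorithms choose their own subspace and compete with $K_k$, whereas here $C$ is prescribed.

Chen, Nakatsukasa, Narendran, and Park (2026) give nuclear-norm bounds for sketched approximation of indefinite matrices. Niu, Garg, Dereziński, and Liao (2026) reduce the bias of subsampled least squares and fast CUR. The excess weight that a random principal submatrix puts on the diagonal also arises in eigenvalue estimation (Bhattacharjee et al., 2024).

## 4 The Fast Model with Optimal Sketch Size

### 4.1 Motivation

Suppose $G=Q^TSS^TQ$ is invertible. Then $CU^{\rm fast}C^T=QZQ^T$ with $Z=G^{-1}Q^TSS^TKSS^TQG^{-1}$, so
$$Z-Z^\star=G^{-1}WG^{-1},\qquad W=Q^TSS^T\Delta SS^TQ.\tag{3}$$
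For $s$ independent draws from probabilities $p_i$, the only bias in $W$ comes from pairing a draw with itself:
$$\mathbb EW=\frac1s\sum_i\frac{\Delta_{ii}}{p_i}q_iq_i^T .$$
One factor $q_i$ can be absorbed into the contraction $Q^T$. The bias therefore has Frobenius norm at most $\|\Delta\|_F\max_i\sqrt{\ell_i}/(sp_i)$. This is smallest for $p_i\propto\sqrt{\ell_i}$, where it equals $\|\Delta\|_F\Lambda/s$. We accordingly draw most samples from this distribution, and spend a small fraction on controlling $G^{-1}$ and the variance of $W$.

### 4.2 Error Analysis

The following theorem is proved in Appendix A. Algorithm 1 is given in Section 4.3.

**Theorem 1 (Main Result).** *Let $K$ be any symmetric $n\times n$ matrix and $C$ any $n\times c$ matrix of rank $c$. Let $\epsilon,\delta\in(0,1]$ and $\theta\in(0,1/10]$. Generate $S$ by Algorithm 1 with*
$$s\ \ge\ \max\Big\{(1+10\theta)\frac{\Lambda}{\sqrt\epsilon},\ \frac{64\,c}{\theta^3\epsilon\delta}\Big\}.$$
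*Then $U^{\rm fast}$ is $\epsilon$-accurate with probability at least $1-\delta$.*

The failure probability enters only the term that does not depend on $n$. We have not optimized the constant in that term.

**Corollary 2.** *For all $n$, $c$, and $\epsilon$, column selection with $s=O(\min\{n,\sqrt{nc/\epsilon}\})$ makes $U^{\rm fast}$ $\epsilon$-accurate with probability at least $0.8$. As $\epsilon n/c\to\infty$, the size $s=(1+o(1))\sqrt{nc/\epsilon}$ suffices with probability $1-o(1)$.*

*Proof.* If $c/\epsilon>n$, take $S=I_n$. Otherwise $c/\epsilon\le\sqrt{nc/\epsilon}\le n$, and we take $\theta=0.1$ and $\delta=0.2$. For the second claim take $\theta=\delta=3(c/(\epsilon n))^{1/8}$. The second term in Theorem 1 is then $\frac{64}{81}\sqrt{nc/\epsilon}$. ∎

**Remark 3.** For SPSD $K$, Wang, Luo, and Zhang (2016) select $c=O(k/\epsilon)$ columns for which the prototype model has squared error at most $(1+\epsilon)\|K-K_k\|_F^2$. With these columns, the fast model attains the factor $1+O(\epsilon)$ with $s=O(\sqrt{nk}/\epsilon)$. The corresponding bound of WZZ is $\tilde O(\sqrt n\,k\,\epsilon^{-3/2})$.

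### 4.3 Algorithm and Time Complexity

**Algorithm 1 (Root-leverage sampling with a barrier).** The input is $Q$, $s$, and $\theta$.

1. Set $G_0=0\in\mathbb R^{c\times c}$.
2. For $t=1,\dots,s$:
   - If $s\ge2\theta^{-3}c\log(2c)$, set $Y_t=I_c$. Otherwise set $Y_t=(G_{t-1}-\lambda I_c)^{-1}$, where $\lambda<\lambda_{\min}(G_{t-1})$ is the unique number for which $\operatorname{tr}Y_t^2=2\theta s$.
   - Draw $i_t$ from the probabilities
   $$p_{t,i}=(1-2\theta)\frac{\sqrt{\ell_i}}{\Lambda}+\theta\frac{\ell_i}{c}+\theta\frac{q_i^TY_tq_i}{\operatorname{tr}Y_t}.$$
   - Let column $t$ of $S$ be $e_{i_t}/\sqrt{sp_{t,i_t}}$, and set $G_t=G_{t-1}+q_{i_t}q_{i_t}^T/(sp_{t,i_t})$.
3. If $G_s\succeq(1-\theta)I_c$, accept and return $S$. Otherwise start a new trial.

The algorithm never reads $K$. By Lemma 9, it needs at most two trials on average.

Fix $\theta$ and $\delta$, and let $s$ be of order $\sqrt{nc/\epsilon}$. Computing $Q$ costs $O(nc^2)$ time, and evaluating (1) costs $O(s^2c)$. When $Y_t=I_c$ the draws are independent, so the expected total is $O(nc^2/\epsilon)$, compared with $O(nc^3/\epsilon)$ in WZZ.

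The barrier is used only when $n=O(\epsilon c\log^2(2c))$. In that case, split the rows of $Q$ into at most $s$ groups of size at most $\lceil n/s\rceil$ and store the Gram matrix of each group. To sample proportionally to $q_i^TY_tq_i$, choose a group and then a row within it. Counting $O(c^3)$ time for an eigenvalue decomposition and the scalar equation for $\lambda$, a trial costs $O(nc^2+s^2c^2)$. This is still $O(nc^3/\epsilon)$.

### 4.4 Lower Bounds

Define
$$s_\star=\frac{n}{1+\sqrt{\epsilon n/c}}.$$
This is within a factor $2$ of $\min\{n,\sqrt{nc/\epsilon}\}$, and it equals $(1-o(1))\sqrt{nc/\epsilon}$ as $\epsilon n/c\to\infty$.

Given $C$ and $S$, a *monotone rule* outputs $U=\Phi(S^TKS)$. Here $\Phi$ is a possibly nonlinear map from SPSD matrices to symmetric matrices with two properties:

- $\Phi(A)\succeq\Phi(B)$ whenever $A\succeq B$;
- $\Phi(S^TCXC^TS)=X$ for every SPSD matrix $X$.

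The fast model is a monotone rule whenever $S^TC$ has rank $c$. The next two theorems are proved in Appendices B and C.

**Theorem 4 (Lower Bound).** *Let $C=Q$ have orthonormal columns and let $K=I_n+\sqrt n\,QQ^T$. Compute $U$ by the fast model or by any monotone rule.*

*(a) There is a $Q$ for which every column selection matrix giving an $\epsilon$-accurate $U$ has $s\ge s_\star$, even if it is chosen with knowledge of $K$.*

*(b) Let $S\in\mathbb R^{n\times s}$ have any distribution that does not depend on $Q$. If $U$ is $\epsilon$-accurate with probability at least $1-\delta$ for every $Q$, then $s\ge(1-\delta)s_\star$.*

*(c) Let $c\le n/2$. There is a $Q$ for which leverage score sampling succeeds with probability at least $1-\delta$ only if $s\ge(1-\delta)\frac{cn}{2(1+\sqrt{\epsilon n})}$.*

Part (a) matches Corollary 2, including the constant. By (b), no oblivious projection needs asymptotically fewer columns than Algorithm 1. For $\epsilon\ge1/n$, part (c) matches the bound $c\sqrt{n/\epsilon}$ of WZZ.

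The constant remains sharp when $C$ consists of columns of $K$.

**Theorem 5.** *Let $n=cp$ with an integer $p\ge16$. There are two SPSD matrices that share $c$ columns $C$ and have the following property. If a random column selection matrix depends only on $C$ and makes $U^{\rm fast}$ $\epsilon$-accurate with probability greater than $1/2$ on each of them, then $s\ge(1-4/\sqrt p)^2s_\star$.*

## 5 Extension to CUR Matrix Decomposition

Theorem 4 shows that the factor $\sqrt n$ is unavoidable for monotone rules. We now allow arbitrary rules, and work with rectangular matrices.

### 5.1 Fast CUR Decomposition with a Correction Step

Let $A\in\mathbb R^{m\times n}$, and let $C\in\mathbb R^{m\times c}$ and $R\in\mathbb R^{r\times n}$ have ranks $c$ and $r$. Let $Q$ and $V$ be orthonormal bases of the column spaces of $C$ and $R^T$.

We compute a crude solution and then estimate its error from many small blocks. Using a crude approximation as a control variate is a classical Monte Carlo device; see Nakatsukasa (2018) for a least squares version.

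**Algorithm 2.**

1. Run Algorithm 1 independently on $Q$ and $V$, with $\theta=1/10$ and sizes $64\theta^{-3}c$ and $64\theta^{-3}r$, to get $S_0$ and $T_0$. Set $Z_0=(S_0^TQ)^\dagger(S_0^TAT_0)(V^TT_0)^\dagger$.
2. Let $N=\lceil18/\epsilon\rceil$. For $b=1,\dots,N$, form $S_b$ from $c$ draws according to the leverage scores of $Q$, and $T_b$ from $r$ draws according to those of $V$. All draws are independent and are scaled as in Algorithm 1.
3. Return $\tilde U=C^\dagger QZV^TR^\dagger$, where
$$Z=Z_0+\frac1N\sum_{b=1}^NQ^TS_b\big[S_b^T(A-QZ_0V^T)T_b\big]T_b^TV.$$

**Theorem 6.** *Algorithm 2 satisfies $\mathbb E\tilde U=C^\dagger AR^\dagger$ and*
$$\mathbb E\|A-C\tilde UR\|_F^2\le(1+\epsilon)\min_U\|A-CUR\|_F^2 .$$
*It reads $O(cr/\epsilon)$ entries of $A$, chosen non-adaptively, in $O(c/\epsilon)$ rows and $O(r/\epsilon)$ columns. Its expected time is $O(mc^2+nr^2+c^4+r^4+cr(c+r)/\epsilon)$.*

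The proof is in Appendix D. For symmetric $K$, take $A=K$, $R=C^T$, and $V=Q$. Running the algorithm with $\epsilon/5$ gives an $\epsilon$-accurate output with probability $0.8$, by (2) and Markov's inequality. If $K$ is SPSD, we may project $Z$ onto the SPSD cone, as in Ye et al. (2019). This gives up unbiasedness, but it cannot increase the error, because the cone is convex and contains $Z^\star$.

### 5.2 A Lower Bound for All Algorithms

**Theorem 7.** *There is an absolute constant $\kappa>0$ such that the following holds for $2\le c\le n/2$. Suppose a randomized algorithm is given the first $c$ columns $C$ of an SPSD matrix $K$ and reads further entries adaptively. Suppose it returns an $\epsilon$-accurate $U$ with probability at least $2/3$ for every such $K$. Then, in the worst case,*

*(a) it reads at least $\kappa\min\{n^2,c^2/\epsilon\}$ entries, and*

*(b) it uses at least $\kappa\min\{n,c/\epsilon\}$ data points.*

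The proof is in Appendix E. Both bounds are met at once by reading all of $K$ when $c^2/\epsilon\ge n^2$ and running Algorithm 2 otherwise.

## 6 Concluding Remarks

For a given $C$, the fast model needs a principal submatrix of order $\sqrt{nc/\epsilon}$, and root-leverage sampling attains this size with the best leading constant. Unrestricted algorithms need on the order of $c^2/\epsilon$ entries among $c/\epsilon$ data points.

Our lower bounds concern a prescribed $C$. If $C$ may be chosen freely and the benchmark is $K_k$, a factor $\epsilon^{-1/2}$ remains between Remark 3 and the lower bound of WZZ.

## Appendix A. Proof of Theorem 1

### A.1 Key Lemmas

Both lemmas concern one trial, before the acceptance test. We write $\mathbb E_t$ for expectation conditional on $i_1,\dots,i_{t-1}$. Sums over $i$ omit indices with $p_{t,i}=0$.

**Lemma 8.** *Let column $t$ of $S$ be $e_{i_t}/\sqrt{sp_{t,i_t}}$, where the distribution $p_t$ of $i_t$ may depend on earlier draws. Suppose that always*
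$$\ell_i\le\alpha p_{t,i},\qquad\sqrt{\ell_i}\le\beta p_{t,i},$$
*and that $s\ge\max\{\alpha,\beta\}$. Then the matrix $W$ in (3) satisfies*
$$\|W\|_F\le\frac\beta s\|\Delta\|_F+\xi,$$
*where $\xi\ge0$ is a random variable with $\mathbb E\xi^2\le16(\alpha/s)\|\Delta\|_F^2$.*

*Proof.* Put
$$X_t=\frac{q_{i_t}e_{i_t}^T}{p_{t,i_t}},\qquad D_t=X_t-Q^T,\qquad M_t=\sum_{u\le t}D_u .$$
Then $Q^TSS^T=\frac1s\sum_tX_t$ and $\mathbb E_tX_t=Q^T$. If a matrix $B$ with rows $b_i^T$ is determined before draw $t$, then
$$\mathbb E_t\|D_tB\|_F^2\le\mathbb E_t\|X_tB\|_F^2=\sum_i\frac{\ell_i\|b_i\|_2^2}{p_{t,i}}\le\alpha\|B\|_F^2.\tag{4}$$
Martingale differences are orthogonal, so for fixed $B$,
$$\mathbb E\|M_tB\|_F^2\le t\alpha\|B\|_F^2.\tag{5}$$

We expand $s^2W=\sum_{t,u}X_t\Delta X_u^T$ as in the Hoeffding decomposition of a U-statistic. For $t\ne u$, substitute $X_t=Q^T+D_t$ and use $Q^T\Delta Q=0$. This gives
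$$s^2W=(s-1)(W_1+W_1^T)+(W_2+W_2^T)+\sum_tJ_t,$$
where
$$W_1=M_s\Delta Q,\qquad W_2=\sum_tD_t\Delta M_{t-1}^T,\qquad J_t=\frac{\Delta_{i_ti_t}}{p_{t,i_t}^2}\,q_{i_t}q_{i_t}^T .$$

*The linear term.* Since $\Delta$ is symmetric and $Q^T\Delta Q=0$, we have $\|\Delta Q\|_F^2\le\frac12\|\Delta\|_F^2$. By (5), $\mathbb E\|W_1\|_F^2\le\frac12s\alpha\|\Delta\|_F^2$.

*The quadratic term.* The matrix $\Delta M_{t-1}^T$ is determined before draw $t$, so the summands of $W_2$ are martingale differences. By (4) and then (5),
$$\mathbb E\|W_2\|_F^2\le\alpha\sum_t\mathbb E\|M_{t-1}\Delta\|_F^2\le\tfrac12s^2\alpha^2\|\Delta\|_F^2.$$

*The diagonal term.* We have $\mathbb E_tJ_t=Q^TB_t$, where row $i$ of $B_t$ is $\Delta_{ii}q_i^T/p_{t,i}$. Hence, for every history,
$$\|\mathbb E_tJ_t\|_F^2\le\|B_t\|_F^2=\sum_i\Delta_{ii}^2\frac{\ell_i}{p_{t,i}^2}\le\beta^2\|\Delta\|_F^2.$$
Also,
$$\mathbb E_t\|J_t\|_F^2=\sum_i\Delta_{ii}^2\frac{\ell_i^2}{p_{t,i}^3}\le\alpha\beta^2\|\Delta\|_F^2.$$
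So $W_3=\sum_t(J_t-\mathbb E_tJ_t)$ satisfies $\mathbb E\|W_3\|_F^2\le s\alpha\beta^2\|\Delta\|_F^2$.

The claimed bound on $\|W\|_F$ now holds with $\xi=s^{-2}(2s\|W_1\|_F+2\|W_2\|_F+\|W_3\|_F)$. By Minkowski's inequality,
$$(\mathbb E\xi^2)^{1/2}\le\sqrt{\frac\alpha s}\Big(\sqrt2+\sqrt{\frac{2\alpha}s}+\frac\beta s\Big)\|\Delta\|_F\le4\sqrt{\frac\alpha s}\,\|\Delta\|_F.\qquad∎$$

**Lemma 9.** *If $s\ge64c/\theta^3$, a trial of Algorithm 1 is accepted with probability at least $1/2$.*

*Proof.* Let $\alpha=c/\theta$, so that $\ell_i\le\alpha p_{t,i}$.

Suppose first that $s\ge2\theta^{-3}c\log(2c)$. We use the matrix Chernoff bound (Tropp, 2012). It states that if independent SPSD $c\times c$ matrices have spectral norm at most $L$ and their sum $G$ has mean $I_c$, then
$$\mathbb P\{\lambda_{\min}(G)\le1-\theta\}\le c\,e^{-\theta^2/(2L)}.$$
With $L=\alpha/s$, the right-hand side is at most $1/2$.

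In the remaining case, put $x=\sqrt{\alpha/s}\le\theta/8$ and $\eta=1/(2\theta s)$, and define
$$f(G)=\max_{\lambda<\lambda_{\min}(G)}\big\{\lambda-\eta\operatorname{tr}(G-\lambda I)^{-1}\big\}.$$
Then $f(G)\le\lambda_{\min}(G)$ and $f(0)=-2\sqrt{\eta c}=-\sqrt2x$. The derivative of the maximand is $1-\eta\operatorname{tr}(G-\lambda I)^{-2}$, which decreases from $1$ to $-\infty$. So the maximizer for $G_{t-1}$ is the $\lambda$ used by the algorithm.

Write $G_t=G_{t-1}+vv^T$. The third term of $p_{t,i}$ and the Cauchy–Schwarz inequality give
$$v^TY_tv\le\frac{\operatorname{tr}Y_t}{\theta s}\le\frac{\sqrt{c\operatorname{tr}Y_t^2}}{\theta s}=\sqrt2x.$$
The same $\lambda$ is feasible for $G_t$. By the Sherman–Morrison formula,
$$f(G_t)-f(G_{t-1})\ge\frac{\eta\,v^TY_t^2v}{1+v^TY_tv}\ge\frac{\eta\,v^TY_t^2v}{1+\sqrt2x}.$$
Now $\mathbb E_tvv^T=I/s$ and $\eta\operatorname{tr}Y_t^2=1$. Summing over $t$ yields
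$$\mathbb E\lambda_{\min}(G_s)\ge-\sqrt2x+\frac1{1+\sqrt2x}\ge1-2\sqrt2x.$$

Let $\tau=\operatorname{tr}(G_s)/c$, so that $\tau\ge\lambda_{\min}(G_s)$. It is the average of the $s$ numbers $\ell_{i_t}/(cp_{t,i_t})$. Each lies in $[0,\alpha]$ and has conditional mean $1$. Hence $\mathbb E\tau=1$ and $\mathbb E(\tau-1)^2\le x^2$. It follows that
$$\mathbb E\big(1-\lambda_{\min}(G_s)\big)_+\le\mathbb E|1-\tau|+\mathbb E\big(\tau-\lambda_{\min}(G_s)\big)\le4x\le\theta/2.$$
Markov's inequality completes the proof. ∎

### A.2 Proof of the Theorem

A trial satisfies the probability bounds of Lemma 8 with $\alpha=c/\theta$ and $\beta=\Lambda/(1-2\theta)$. For $\theta\le1/10$,
$$(1-3\theta)(1-2\theta)(1+10\theta)\ge(1-5\theta)(1+10\theta)\ge1.$$
Hence $\beta/s\le(1-3\theta)\sqrt\epsilon$. In particular $s\ge\beta$, and clearly $s\ge\alpha$.

The returned $S$ is distributed as a trial conditioned on acceptance. By Lemma 9, this conditioning at most doubles the expectation of a nonnegative variable. Therefore
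$$\mathbb E[\xi^2\mid\text{accept}]\le\frac{32\alpha}s\|\Delta\|_F^2\le\theta^2\epsilon\delta\|\Delta\|_F^2.$$
So $\xi\le\theta\sqrt\epsilon\|\Delta\|_F$ with probability at least $1-\delta$. On this event, (3) and the acceptance test give
$$\|Z-Z^\star\|_F\le\frac{\|W\|_F}{(1-\theta)^2}\le\frac{1-2\theta}{(1-\theta)^2}\sqrt\epsilon\,\|\Delta\|_F\le\sqrt\epsilon\,\|\Delta\|_F.$$
The theorem follows from (2). ∎

## Appendix B. Proof of Theorem 4

Here $Z^\star=(1+\sqrt n)I_c$ and $\|\Delta\|_F^2=n-c$. Let $\Pi$ be the orthogonal projector onto the column space of $S$, and let $M=Q^T\Pi Q\preceq I_c$. We first show that an $\epsilon$-accurate output forces $M$ to be invertible, with
$$\|M^{-1}-I_c\|_F^2\le\epsilon n.\tag{6}$$

Suppose $S^TQv=0$ for some $v\ne0$. Then no monotone rule exists, because $X=0$ and $X=vv^T$ have the same sketch. The fast model returns a singular $U$, so $\|U-Z^\star\|_F\ge1+\sqrt n$ and $U$ is not $\epsilon$-accurate. We may thus assume that $S^TQ$ has rank $c$. Then $M$ is invertible and the fast model is a monotone rule.

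The matrix $\Pi QM^{-1}Q^T\Pi$ is an orthogonal projector, and $S^T\Pi=S^T$. Hence $S^TS\succeq S^TQM^{-1}Q^TS$, which is the inequality behind the Gauss–Markov theorem. Consequently
$$S^TKS\succeq S^TQ\,(M^{-1}+\sqrt nI_c)\,Q^TS.$$
Applying $\Phi$ gives $U-Z^\star\succeq M^{-1}-I_c\succeq0$. The Frobenius norm is monotone on SPSD matrices, so (6) follows from (2).

Next,
$$\|M^{-1}-I_c\|_F\ge\frac{\operatorname{tr}M^{-1}-c}{\sqrt c}\ge\sqrt c\Big(\frac c{\operatorname{tr}M}-1\Big).$$
Thus (6) implies
$$\operatorname{tr}M\ge cs_\star/n.\tag{7}$$

**(a)** Choose $Q$ with all $\ell_i=c/n$. For $c<n$, take the normalized discrete sine and cosine vectors of frequencies $1,\dots,\lfloor c/2\rfloor$, and add the constant vector if $c$ is odd. For $c=n$, take $I_n$. The matrix $\Pi$ projects onto at most $s$ coordinates, so $\operatorname{tr}M\le sc/n$. Now apply (7).

**(b)** Let $Q$ be uniformly distributed and independent of $S$. Then $\mathbb EQQ^T=(c/n)I_n$, so $\mathbb E\operatorname{tr}M\le sc/n$. Inequality (7) holds with probability at least $1-\delta$, and the claim follows from Markov's inequality.

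**(c)** Let the columns of $Q$ be the normalized indicators of $c$ disjoint nonempty sets, the first of size $\lceil n/2\rceil$. Let $j$ be the number of distinct indices selected from the first set. That set has total leverage $1$, so $\mathbb Ej\le s/c$. The matrix $M$ is diagonal with $M_{11}=j/\lceil n/2\rceil$. Hence (6) requires $j\ge n/(2(1+\sqrt{\epsilon n}))$, and Markov's inequality gives the claim. ∎

## Appendix C. Proof of Theorem 5

Split the indices into $c$ blocks of size $p$, and let $F\in\{0,1\}^{n\times c}$ be the block indicator matrix. Call the first index of each block its landmark. Let $D$ be diagonal, with $0$ at the landmarks and $1$ elsewhere. Define
$$K^{(0)}=FF^T+D,\qquad K^{(1)}=FF^T+DFF^TD.$$
Both matrices are SPSD, and their landmark columns form $C=F$.

Put $g=1-1/p$. The optimal $U$ matrices are $(1+g/p)I_c$ and $(1+g^2)I_c$. Trying $U=I_c$ and $U=2I_c$ shows that the optimal squared errors are at most $n$ and $2n$, respectively.

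By hypothesis, some realization of $S$ succeeds on both matrices. Fix it. We have $U^{\rm fast}=LKL^T$ with $L=(F^TSS^TF)^\dagger F^TSS^T$. Since $SS^T$ is diagonal, row $j$ of $L$ is a probability vector on the selected indices of block $j$, or zero if there are none. In total, $L$ has at most $s$ nonzero entries.

Let $a_j\in[0,1]$ be the sum of the non-landmark entries of row $j$, and let $b_j$ be the sum of their squares. If block $j$ is sampled, then $U_{jj}=1+b_j$ for $K^{(0)}$ and $U_{jj}=1+a_j^2$ for $K^{(1)}$. Otherwise $a_j=b_j=0$ and $U_{jj}=0$, which is farther from the optimum than these formulas indicate. The excess error equals $p^2\|U-U^\star\|_F^2$, so
$$\sum_j(b_j-g/p)^2\le\frac{\epsilon c}p,\qquad\sum_j(a_j^2-g^2)^2\le\frac{2c}p.$$
By the Cauchy–Schwarz inequality,
$$\sum_jb_j\le\frac cp\big(1+\sqrt{\epsilon p}\big),\qquad\sum_ja_j\ge\sum_ja_j^2\ge c\big(g^2-\sqrt{2/p}\big)\ge c\Big(1-\frac4{\sqrt p}\Big).$$
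The same inequality, applied to the non-landmark entries of $L$, gives $(\sum_ja_j)^2\le s\sum_jb_j$. Therefore $s\ge(1-4/\sqrt p)^2\,n/(1+\sqrt{\epsilon p})$. ∎

## Appendix D. Proof of Theorem 6

Let $Z^\star=Q^TAV$ and $\Delta=A-QZ^\star V^T$. As in (2), $\|A-QZV^T\|_F^2=\|\Delta\|_F^2+\|Z-Z^\star\|_F^2$.

*The crude solution.* Let $L_0=(S_0^TQ)^\dagger S_0^T$ and $L_0'=(T_0^TV)^\dagger T_0^T$. For fixed $B$, a trial of Algorithm 1 satisfies $\mathbb E\|S^TB\|_F^2\le\|B\|_F^2$. Acceptance has probability at least $1/2$ and ensures $\|(S_0^TQ)^\dagger\|_2^2\le10/9$. Hence
$$\mathbb E\|L_0B\|_F^2\le\tfrac{20}9\|B\|_F^2,$$
and the same holds for $L_0'$. Since $L_0Q=I_c$ and $L_0'V=I_r$, we have $Z_0-Z^\star=L_0\Delta L_0'^T$. By independence, the residual $B_0=A-QZ_0V^T$ satisfies
$$\mathbb E\|B_0\|_F^2\le\big(1+(20/9)^2\big)\|\Delta\|_F^2\le6\|\Delta\|_F^2.$$

*The correction.* Let $L=Q^TS_bS_b^T$ and $L'=V^TT_bT_b^T$. Their means are $Q^T$ and $V^T$. Inequality (5) uses only the condition on $\alpha$, so with $\alpha=s=c$ it gives
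$$\mathbb E\|LB\|_F^2\le\|Q^TB\|_F^2+\|B\|_F^2$$
for fixed $B$. The analogous bound holds for $L'$.

Condition on $Z_0$. The summand $LB_0L'^T$ has mean $Q^TB_0V=Z^\star-Z_0$. Applying the two bounds in turn,
$$\mathbb E\|LB_0L'^T\|_F^2\le\|Q^TB_0V\|_F^2+\|Q^TB_0\|_F^2+\|B_0V\|_F^2+\|B_0\|_F^2.$$
Its variance is thus at most $3\|B_0\|_F^2$. The $N$ summands are conditionally independent, so $\mathbb EZ=Z^\star$ and
$$\mathbb E\|Z-Z^\star\|_F^2\le\frac{18}N\|\Delta\|_F^2\le\epsilon\|\Delta\|_F^2.$$
Both claims on $\tilde U$ follow, because $C\tilde UR=QZV^T$ and $C^\dagger QZ^\star V^TR^\dagger=C^\dagger AR^\dagger$.

*The cost.* The algorithm reads one $O(c)\times O(r)$ block and $N$ blocks of size $c\times r$. Their positions depend only on $C$ and $R$. By Section 4.3, the bases and Step 1 cost $O(mc^2+nr^2+c^4+r^4)$ expected time. Each summand in Step 3 costs $O(cr(c+r))$. ∎

## Appendix E. Proof of Theorem 7

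### E.1 Key Lemma

**Lemma 10.** *Consider $d$ groups of $J$ numbers $x_{g,j}=\omega_g+z_{g,j}$, where $\omega_g\sim\mathcal N(0,\gamma^2)$ and $z_{g,j}\sim\mathcal N(0,1)$ are all independent. Let $\bar x_g$ be the average of group $g$. Suppose an adaptive randomized algorithm reads at most $q\le dJ/4$ of the numbers and outputs $y\in\mathbb R^d$. Then, with probability at least $0.9$,*
$$\|y-\bar x\|_2^2\ge\frac d{6400(\gamma^{-2}+2q/d)}.$$

*Proof.* Condition on the algorithm's random choices and on all answers. This fixes $y$ and the number $q_g$ of values read in group $g$. Each queried position is a function of earlier answers, so the posterior is the same as for non-adaptive queries. Thus $\omega_g$ is Gaussian with variance $1/(\gamma^{-2}+q_g)$, and the unread $z_{g,j}$ are standard Gaussians independent of it. Hence $\bar x_g$ is Gaussian with variance at least $(1-q_g/J)^2/(\gamma^{-2}+q_g)$.

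At least $d/2$ groups have $q_g\le2q/d\le J/2$. For each of them the variance is at least $\sigma^2=1/(4(\gamma^{-2}+2q/d))$. Bounding the Gaussian density gives $\mathbb P\{|y_g-\bar x_g|\le\sigma/20\}\le1/20$. By Markov's inequality, with probability at least $0.9$, at least half of these groups have error greater than $\sigma/20$. The squared error is then at least $(d/4)\sigma^2/400$. ∎

### E.2 Proof of the Theorem

Let $p=\lfloor(n-c)/c\rfloor$, $h=\lfloor c/2\rfloor$, and $d=h^2$. Then $h\ge c/3$ and $hp\ge n/12$. Let $F\in\{0,1\}^{cp\times c}$ be the indicator matrix of $c$ blocks of size $p$. Fix
$$L=10^5,\qquad\kappa_0=\frac1{57600(L+1)},\qquad\gamma^{-2}=\kappa_0/2.$$
Index the groups of Lemma 10 by pairs $(a,b)$ with $1\le a,b\le h$.

For a symmetric $cp\times cp$ matrix $H$, let $B^\star=F^THF/p^2$ be its matrix of block averages, and put
$$e(H)=\|H-FB^\star F^T\|_F^2=\min_B\|H-FBF^T\|_F^2.$$
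For each part of the theorem we construct a random $H$ with two properties:

- (P1) $B^\star_{a,h+b}=\bar x_{(a,b)}$ for all $a,b\le h$.
- (P2) With probability at least $0.98$, $H$ is SPSD and $e(H)\le Lc^2p^2$.

**Construction for (a).** Take $J=p^2$. Fill block $(a,h+b)$ with the numbers of group $(a,b)$, fill block $(h+b,a)$ symmetrically, and put zeros elsewhere. The result has the form $F\Omega F^T+E$, where $\Omega$ holds the $\omega_g$ and $E$ holds the $z_{g,j}$. Set
$$H=F\Omega F^T+E+\lambda I+tFF^T,\qquad\lambda=200\sqrt{hp},$$
where the constant $t$ is so large that $\|\Omega\|_2\le t$ with probability at least $0.99$. The last two terms are block diagonal, so (P1) holds.

The norm $\|E\|_2$ is that of an $hp\times hp$ standard Gaussian matrix, whose expected spectral norm is at most $2\sqrt{hp}$ (Vershynin, 2012, Theorem 5.32). So $\|E\|_2\le\lambda$ with probability at least $0.99$. On both events $H$ is SPSD, and
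$$e(H)\le\|E+\lambda I\|_F^2\le4\lambda^2cp\le Lc^2p^2.$$
This proves (P2). Each entry of $H$ depends on at most one of the numbers $x_{g,j}$.

**Construction for (b).** Take $J=p$. Let $X\in\mathbb R^{cp\times c}$ hold group $(a,b)$ in column $h+b$ of the rows of block $a$, with zeros elsewhere. Write $X=F\Omega+E$, where again $\Omega$ holds the $\omega_g$ and $E$ holds the $z_{g,j}$. For $\rho>0$, define the SPSD matrix
$$H=\rho^{-1}(F+\rho X)(F+\rho X)^T=\rho^{-1}FF^T+XF^T+FX^T+\rho XX^T.$$
If $i$ is in block $a$ and $j$ is in block $h+b$, then row $j$ of $X$ vanishes and $H_{ij}=X_{i,h+b}$. This proves (P1).

Removing the terms of the form $FBF^T$ gives
$$\sqrt{e(H)}\le2\sqrt p\,\|E\|_F+\rho\|X\|_F^2.$$
Since $\mathbb E\|E\|_F^2=h^2p$, the first term is at most $20hp\le10cp$ with probability at least $0.99$. Choose the constant $\rho$ so small that the second term is at most $cp$ with probability at least $0.99$. This proves (P2).

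The entry $H_{ij}$ depends only on rows $i$ and $j$ of $X$. So an algorithm that uses $u$ data points can be simulated by reading at most $uh$ of the numbers.

**Making $C$ consist of columns of $K$.** For $\tau>0$, pad with zeros to size $n$ and set
$$C_\tau=\begin{bmatrix}\tau I_c\\F\\0\end{bmatrix},\qquad K=C_\tau C_\tau^T+\operatorname{diag}(0_{c\times c},H,0).$$
The matrix $K$ is SPSD whenever $H$ is. Its first $c$ columns are $C=\tau C_\tau$, which carry no information about $H$.

Given an output $U$, put $B=\tau^2U-I_c$. Then $K-CUC^T=\operatorname{diag}(0,H,0)-C_\tau BC_\tau^T$. Keeping only the middle block gives
$$\|K-CUC^T\|_F^2\ge e(H)+p^2\|B-B^\star\|_F^2.$$
Taking $B=B^\star$ gives
$$\min_U\|K-CUC^T\|_F^2\le e(H)+(\tau^4+2\tau^2p)\|B^\star\|_F^2.$$
Choose the constant $\tau$ so small that the last term is at most $\epsilon c^2p^2/2$ with probability at least $0.99$. If this event and the event in (P2) hold, an $\epsilon$-accurate $U$ satisfies
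$$\|B-B^\star\|_F^2\le(L+1)\epsilon c^2\le9(L+1)\epsilon d.$$

**Conclusion.** In part (a), let $q$ be the algorithm's worst-case number of entries on SPSD inputs. In part (b), let $q$ be $h$ times its worst-case number of data points. Simulate the algorithm on $K$ and output $y_{(a,b)}=B_{a,h+b}$. If $K$ is not SPSD and the algorithm tries to exceed its budget or gives no output, set $y=0$.

The simulation reads at most $q$ numbers. By (P1), it achieves $\|y-\bar x\|_2^2\le9(L+1)\epsilon d$ with probability at least $\frac23\cdot0.97>0.6$.

If $q\le dJ/4$, this event intersects the event of Lemma 10. Hence $\gamma^{-2}+2q/d\ge\kappa_0/\epsilon$, which gives $q\ge\kappa_0d/(4\epsilon)$. In all cases,
$$q\ge\tfrac14\min\{h^2J,\ \kappa_0h^2/\epsilon\}.$$
Setting $J=p^2$ proves (a). Setting $J=p$ and dividing by $h$ proves (b). ∎
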